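# SHARP LIFETIME LIFTS ON CELL COMPLEXES WITH VARIABLE DEATHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A counterexample found among persistence lifetimes matters only if a nearby input produces it. The TopoNeSy theorem supplies such an input for $H_1$ of a graph whose cycles all die at time one. We extend the lift to every finite regular cell complex, every homological degree and variable death times.

Every ordered lifetime target is realized on the given complex, using cubically many operations. The input moves by at most the sum of the $2n+1$ largest lifetime changes, where $n$ counts the distinct filling times before one. On a graph $n=0$, and the TopoNeSy theorem follows. On complexes without branching, the ratio of input distance to lifetime distance is at most $4$, regardless of size. It is at most $2$ in degree zero and $3/2$ for $H_1$ of a disc. All four bounds are attained, and computing the exact minimum distance is NP-hard. Lifetime-space verification therefore brackets the input flip radius of any lifetime-only query, with optimal constants and explicit counterexamples.

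## 1 INTRODUCTION

Stability turns a safe region of lifetime space into a safe region of inputs. It says nothing about whether an unsafe lifetime vector comes from a nearby input, or from any input.

The TopoNeSy paper (Anonymous, 2026, Theorem 1) settles this for graphs. If vertices appear at zero and no cycle is filled before time one, each ordered $H_1$ lifetime target has a preimage at exactly its $\ell_\infty$ distance. Early two-cells and variable deaths are explicitly outside that theorem. Its proof keeps one edge order fixed, which suffices because each lifetime depends on a single edge.

We ask for the *cost of realizing lifetimes when both endpoints move*. Two bars may then be coupled through their births, and one of them may be coupled to a third through its death. Displacements can accumulate along such chains. We determine how large the accumulation can be, and prove:

- a constructive lift of every ordered target, on every complex and in every degree, containing the graph theorem as a special case (Theorem 1);
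- matching examples for all four bounds of that theorem, and hardness of the exact distance (Theorem 2);
- a simultaneous lift of the finite lifetimes in all degrees for real-valued filters (Theorem 3).

## 2 LIFETIME IMAGE, BOUNDED-DISTANCE LIFT, AND VERIFICATION

Let $K$ be a finite regular cell complex, for example a simplicial or cubical complex. Fix a coefficient field and a degree $k\ge0$. A *filter* assigns a number to each cell, with $x(\sigma)\le x(\tau)$ whenever $\sigma$ is a face of $\tau$. The input domain $\mathcal X$ consists of all filters with values in $[0,1]$. Put
$$\mathcal B(x,\epsilon)=\{y\in\mathcal X:\|y-x\|_\infty\le\epsilon\}.$$

### 2.1 LIFTING WITH VARIABLE DEATHS

Let $\beta$ be the dimension of the space of $k$-cycles of $K$. Take the degree-$k$ sublevel barcode of $x$ and end its infinite bars at one. The vector $L(x)$ lists the bar lengths in nonincreasing order, padded with zeros to length $\beta$. It lies in
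$$\mathcal C_\beta=\{z\in[0,1]^\beta:z_1\ge\dots\ge z_\beta\}.$$

Write $\|\lambda\|_{(m)}$ for the sum of the $m$ largest absolute entries of $\lambda$, or of all of them if there are fewer than $m$. A *filling time* of $x$ is a value smaller than one that $x$ takes on a $(k+1)$-cell.

**Theorem 1 (Lifetime lift on an arbitrary complex).** *Let $x\in\mathcal X$ have $n$ distinct filling times. Choose any row of the table whose hypothesis holds.*

| Case | Hypothesis | $N(\lambda)$ | $\kappa$ |
|---|---|---|---|
| (a) | none | $\Vert\lambda\Vert_{(2n+1)}$ | $2n+1$ |
| (b) | each $k$-cell is a face of at most two $(k+1)$-cells | $\Vert\lambda\Vert_{(4)}$ | $4$ |
| (c) | $k=0$ | $\Vert\lambda\Vert_{(2)}$ | $2$ |
| (d) | the hypothesis of (b), and $H_k(K)=0$ | $\max\{\Vert\lambda\Vert_\infty,\tfrac12\Vert\lambda\Vert_{(3)}\}$ | $3/2$ |

*For every $z\in\mathcal C_\beta$ there is $y\in\mathcal X$ with*
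$$L(y)=z,\qquad \|y-x\|_\infty\le N(z-L(x))\le\kappa\,\|z-L(x)\|_\infty .$$
*It is computed in $O(|K|^3)$ field and real arithmetic operations, and $y\le x$ on cells of dimension below $k$. For every $\epsilon\ge0$,*
$$\{z\in\mathcal C_\beta:N(z-L(x))\le\epsilon\}\ \subseteq\ L(\mathcal B(x,\epsilon))\ \subseteq\ \{z\in\mathcal C_\beta:\|z-L(x)\|_\infty\le2\epsilon\}.$$
*If $K$ has no $(k+1)$-cells, $2\epsilon$ can be replaced by $\epsilon$.*

No genericity is assumed. Values may be tied, and zero lifetimes may become positive.

**Construction and proof sketch.** Eliminate the boundary matrix, always pivoting on a nonzero entry whose two cells are closest in value. This pairs the cells and produces inequalities that preserve the pairing. Each inequality between two bars says that the longer one is born no later, or dies no earlier, than the shorter one.

Give the bars their target lengths, and place each as early as these inequalities and the budget allow. This is a shortest-path computation. Along an optimal path, the displacement of a death can reach a new maximum only at a new filling time. Each new maximum costs two lifetime changes, which gives (a). In the other cases, a bounded number of changes of arc type suffices. Appendix A gives the full proof. □

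**What the theorem adds.** For a graph and $k=1$, we have $n=0$, and vertices born at zero stay at zero. The two inclusions become an equality, which is the TopoNeSy image identity. Its minimum-distance identity follows too.

Case (a) removes the restrictions on dimension, degree and death times. Case (b) covers $H_1$ of every cellulated surface and, more generally, codimension-one homology of manifolds. Case (c) allows variable vertex times. Case (d) includes $H_{d-1}$ of a full rectangular cubical grid of dimension $d\ge2$.

### 2.2 OPTIMALITY OF THE BOUNDS

Let $\Delta_x(z)=\inf\{\|y-x\|_\infty:y\in\mathcal X,\ L(y)=z\}$.

**Theorem 2 (Attainment and hardness).**

*(i) Put $m=2n+1,\,4,\,2,\,3$ in cases (a), (b), (c), (d), respectively, with any $n\ge0$ in (a). Each case admits a simplicial complex and a filter $x$ with the following property. For all sufficiently small $a_1,\dots,a_m>0$, some target $z$ changes exactly $m$ lifetimes, by these absolute amounts, and satisfies*
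$$\Delta_x(z)=N(z-L(x)).$$
*In (d), each $a_j$ is assumed to be at most the sum of the other two. In (a), one can take $k=1$ and $\dim K\le2$, with at most three triangles on each edge.*

*(ii) Given $K$ and rational $x,z$, deciding whether $\Delta_x(z)\le1/100$ is NP-hard, even when $k=1$ and $K$ is a disjoint union of triangulated discs.*

Appendix B proves both parts. With at most two triangles per edge the loss is at most four, while with three it is unbounded. Part (ii) shows that no polynomial-time formula extends the minimum-distance identity to variable deaths, unless P = NP.

### 2.3 VERIFICATION OF A FROZEN QUERY

For any $q:\mathcal C_\beta\to\{0,1\}$, define the input and lifetime flip radii
$$r_q^\star(x)=\inf_{y\in\mathcal X:\ q(L(y))\ne q(L(x))}\|y-x\|_\infty,\qquad \rho_q(x)=\inf_{z\in\mathcal C_\beta:\ q(z)\ne q(L(x))}\|z-L(x)\|_\infty,$$
with $\inf\varnothing=+\infty$.

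**Corollary 1 (Radius transfer).** *In each case of Theorem 1,*
$$\tfrac12\rho_q(x)\le r_q^\star(x)\le\kappa\,\rho_q(x).$$
*No value of $\kappa$ can be lowered, even for queries given by one affine inequality.*

*Proof.* An input flip at distance $\epsilon$ gives a lifetime flip at distance at most $2\epsilon$. Theorem 1 lifts each lifetime flip at no more than $\kappa$ times its distance. Take infima. The affine queries are given in Appendix B.4. □

A verifier can thus search the ordered cone with no variables for cells. Every counterexample it finds converts to a filter on $K$.

**Extension to all degrees.** Without the range restriction, different degrees can be prescribed together. For a real-valued filter, let $\Lambda_k(x)$ list the lengths of its *finite* degree-$k$ bars in nonincreasing order, padded with zeros to length $\operatorname{rank}\partial_{k+1}$. Let $\Lambda(x)$ concatenate these blocks.

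**Theorem 3 (Simultaneous lift).** *Let $z$ have the same block sizes as $\Lambda(x)$, with each block nonnegative and nonincreasing. Some real-valued filter $y$ satisfies $\Lambda(y)=z$ and*
$$\|y-x\|_\infty\le\tfrac12\|z-\Lambda(x)\|_1.$$
*Every preimage of $z$ has distance at least $\frac12\|z-\Lambda(x)\|_\infty$ from $x$.*

In particular, changing one coordinate by $a$, while keeping its block ordered and all other coordinates fixed, costs exactly $|a|/2$. The proof is in Appendix C.

## 3 RELATED WORK AND POSITIONING

**Inverse persistence.** The closest result is Theorem 1 of Anonymous (2026). The realizability question and its use for query radii come from that paper, and its running maximum is the precursor of our path formula. Leygonie & Tillmann (2022) describe the polyhedral fibers of persistence on a fixed complex. Leygonie et al. (2022) give a local isometry statement near injective filters. Our bounds hold at every filter and for every target. Ji et al. (2026) generate graphs with a prescribed diagram, without fixing the graph or bounding the distance to an input.

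**Cancellation and dependencies between bars.** Our elimination step uses known ideas. Its pivots are shallow pairs, whose iterated cancellation underlies the depth poset of Edelsbrunner et al. (2023). It yields a singular value decomposition in the sense of Usher & Zhang (2016). Nigmetov & Morozov (2022) identify the cells that must move with one diagram point, leave the other points uncontrolled, and combine several targets heuristically. Leśkiewicz et al. (2026) remove a pair while preserving the rest, under conditions on forbidden regions and gradient paths. Our contribution is to prescribe all lengths together on any complex and to find the sharp cost. We know of no earlier such bound.

**Topological simplification.** On surfaces, Bauer et al. (2012) remove all pairs of persistence at most $2\delta$ at cost $\delta$. For that task their constant is better than ours, but they do not prescribe arbitrary lengths. Lemma 3 below exploits the same absence of branching as their analysis of gradient paths. Attali et al. (2015) prove hardness of homological simplification in $\mathbb R^3$. The hardness in Theorem 2 occurs already in the plane and comes from assigning target lengths to components. Anonymous (2026, Proposition 17) uses a related assignment argument for conserved flows.

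## 4 AN ANALYTIC EXAMPLE

Triangulate a disc so that it contains three concentric circles, the outermost being its boundary. Use the following values.

| Cells | Nominal $x$ | Lift $y$ |
|---|---|---|
| Outer and middle circles | .1 | .105 |
| Open annulus between them | .3 | .315 |
| Inner circle | .5 | .485 |
| All remaining cells | .9 | .895 |

The nominal $H_1$ bars are $[.1,.9)$, $[.5,.9)$ and $[.1,.3)$, so $L(x)=(.8,.4,.2,0,\dots)$. The query $q(z)=[z_2+z_3-z_1\ge-.17]$ is false at $L(x)$. A nearest true target is $(.79,.41,.21,0,\dots)$, so $\rho_q(x)=.01$.

The displayed $y$ realizes this target at distance $.015$, as case (d) guarantees. Inequality (8) below shows that no closer input changes the answer. Hence $r_q^\star(x)=\frac32\rho_q(x)$.

## 5 DISCUSSION AND LIMITATIONS

Variable deaths preserve the realizability of every ordered target, but they can raise its cost. Our bounds are optimal in the worst case. On an individual instance, the constructed lift is within a factor $2\kappa$ of the minimum and need not attain it.

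Cell values vary independently, subject to the face order. A lift of a clique or lower-star filter need not be a filter of that type. Domains with a shared death parameter, as in Appendix A.4 of Anonymous (2026), are also not covered. We prescribe the lengths of bars and leave their positions free. The results are theoretical, and no experiments are reported.

## APPENDIX ROADMAP

Appendices A, B and C prove Theorems 1, 2 and 3. They use two external results.

**Stability** (Cohen-Steiner et al., 2007). If two filters differ by at most $\epsilon$, their degree-$k$ barcodes admit a partial matching in which corresponding endpoints differ by at most $\epsilon$. Unmatched bars have length at most $2\epsilon$, and infinite bars are matched to infinite bars.

**Numerical three-dimensional matching** (Garey & Johnson, 1979, problem SP16). The input is three lists of $M$ positive integers each, with total sum $MS$. It is NP-complete to decide whether they split into $M$ triples of sum $S$, each using one entry from each list.

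## A THE LIFT AND ITS DISTANCE

### A.1 ELIMINATION IN ORDER OF LIFETIME

Call a set $T$ of $k$-cells a *$y$-basis* if its boundaries are linearly independent and, for every $k$-cell $\sigma$,
$$\partial\sigma\in\operatorname{span}\{\partial\nu:\nu\in T,\ y(\nu)\le y(\sigma)\}.$$
A greedy pass in nondecreasing order of $x$ gives an $x$-basis $T$. For $k=0$ it is empty.

Let $P$ be the set of the remaining $k$-cells. Projection $\pi$ onto the coordinates in $P$ is an isomorphism on the cycle space, so $|P|=\beta$. Indeed, no nonzero cycle is supported on $T$, and each $\sigma\in P$ is completed to a cycle by cells of $T$.

Let $A^{(1)}=\pi\partial_{k+1}$. While $A^{(i)}\ne0$, choose a nonzero entry $(\sigma_i,\tau_i)$ minimizing the *gap* $x(\tau_i)-x(\sigma_i)$. Let $u_i$ be its column, and let $w_i$ be its row divided by that entry. Set
$$A^{(i+1)}=A^{(i)}-u_iw_i^{\top}.$$
The pivot row and column become zero and stay zero. Suppose the process stops after $r$ steps. Name the unused rows $\sigma_{r+1},\dots,\sigma_\beta$, and let $u_i$ be the unit vector at $\sigma_i$ for $i>r$. Indices $i\le r$ are *finite*, and the others are *essential*.

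We have $A^{(1)}=\sum_{i\le r}u_iw_i^\top$. Also $u_i(\sigma_i)\ne0$ and $w_i(\tau_i)=1$, while $u_i(\sigma_j)$ and $w_i(\tau_j)$ vanish for $j<i$. In particular, the $u_i$ form a basis.

Put $b_i=x(\sigma_i)$. Put $d_i=x(\tau_i)$ for finite $i$ and $d_i=1$ otherwise. Let $\ell_i=d_i-b_i$. For a function $y$ on cells, consider the conditions
$$u_i(\sigma)\ne0\ \Longrightarrow\ y(\sigma)\le y(\sigma_i),\tag{1}$$
$$w_i(\tau)\ne0\ \Longrightarrow\ y(\tau)\ge y(\tau_i).\tag{2}$$

**Lemma 1 (Nominal order).** *The filter $x$ satisfies (1) and (2), and $0\le\ell_1\le\dots\le\ell_r$. If $j\ne i$ and either $u_i(\sigma_j)\ne0$ or $w_i(\tau_j)\ne0$, then $i$ is finite, $i<j$ and $\ell_i\le\ell_j$.*

*Proof.* The pivot minimizes the gap in its column and in its row, which gives (1) and (2). All initial gaps are nonnegative because $x$ is a filter.

A nonzero entry $(\sigma,\tau)$ of $A^{(i+1)}$ is nonzero in $A^{(i)}$ or has $u_i(\sigma)w_i(\tau)\ne0$. Its gap is at least $\ell_i$ in both cases. Thus $\ell_1\le\dots\le\ell_r$.

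In the last claim, $i$ is finite because essential $u_i$ are unit vectors, and $i<j$ by triangularity. If $j$ is finite, we are done. Otherwise $b_j\le b_i$ by (1), and $d_j=1\ge d_i$. □

**Lemma 2 (Preservation of the pairing).** *Let $y$ be a real function on the cells of dimensions $k$ and $k+1$. Suppose that $T$ is a $y$-basis, that (1) and (2) hold, and that $y(\sigma_i)\le y(\tau_i)$ for $i\le r$. Then $y$ respects the face order between these dimensions, and $\{\tau_1,\dots,\tau_r\}$ is a $y$-basis in dimension $k+1$.*

*Every filter extending $y$ has degree-$k$ bars $[y(\sigma_i),y(\tau_i))$ for $i\le r$ and $[y(\sigma_i),\infty)$ for $i>r$, with empty intervals omitted.*

*Proof.* Let $Z_t$ be the space of $k$-cycles supported on $\{y\le t\}$. Let $W_t$ be the span of the $\partial\tau$ over $(k+1)$-cells with $y(\tau)\le t$.

Since $T$ is a $y$-basis, $\pi Z_t$ is the coordinate space on $\{\sigma\in P:y(\sigma)\le t\}$. Condition (1) and a dimension count give
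$$\pi Z_t=\operatorname{span}\{u_i:y(\sigma_i)\le t\}.$$
Next, $\pi\partial\tau=\sum_{i\le r}w_i(\tau)u_i$, so (2) gives
$$\pi W_t\subseteq\operatorname{span}\{u_i:i\le r,\ y(\tau_i)\le t\}.$$
The matrix $(w_i(\tau_j))$ is unitriangular, so the $\partial\tau_j$ are independent. Counting dimensions shows that the inclusion is an equality and that the $\tau_j$ form a $y$-basis.

It follows that $W_t\subseteq Z_t$. In a regular complex, every $k$-face of $\tau$ has coefficient $\pm1$ in $\partial\tau$. Taking $t=y(\tau)$ therefore proves the face inequalities. The two span formulas decompose $Z_t/W_t$ into the stated intervals, compatibly with inclusions. □

Taking $y=x$ shows that $r=\operatorname{rank}\partial_{k+1}$ and that $L(x)$ is the sorted list of the $\ell_i$. There are $\dim H_k(K)$ essential indices.

### A.2 PLACING THE TARGET BARS

Order the indices by increasing $\ell_i$, breaking ties by increasing $i$. Assign them the entries of $z$ in nondecreasing order, and call the assigned values $\zeta_i$. The numbers $\lambda_i=\zeta_i-\ell_i$ are a permutation of the entries of $z-L(x)$. Set $\epsilon=N(\lambda)$. In every case, $\epsilon\ge\|\lambda\|_\infty$.

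Define a directed graph on the indices. For $j\ne i$, insert

- a *birth arc* $j\to i$ of length $\zeta_j-\zeta_i$ if $u_i(\sigma_j)\ne0$;
- a *death arc* $i\to j$ of length $0$ if $w_i(\tau_j)\ne0$.

Lemma 1 gives $\zeta_i\le\zeta_j$ for both types, so lengths are nonnegative. No arc enters an essential index, and only birth arcs leave one.

Define starting values
$$s_i=\max\{\zeta_i,\ d_i-\epsilon,\ d_i+\lambda_i-\epsilon\}\quad(i\le r),\qquad s_i=1\quad(i>r).$$
The three terms in the maximum are at most one for every index. Hence $s_i\le1$, and $s_i$ dominates those terms for essential indices too. Put
$$d_i'=\max\{s_j-\operatorname{length}(\Gamma):\ \Gamma\text{ is a directed walk from some }j\text{ to }i\},\qquad b_i'=d_i'-\zeta_i,\tag{3}$$
where walks without arcs are allowed.

Then $s_i\le d_i'\le1$. Consequently $0\le b_i'\le d_i'\le1$, and $d_i'=1$ for essential $i$. Extending a walk by one arc gives
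$$b_j'\le b_i'\ \text{ for a birth arc }j\to i,\qquad d_i'\le d_j'\ \text{ for a death arc }i\to j.\tag{4}$$

The displacements are $\delta_i=d_i'-d_i$ and $\gamma_i=b_i'-b_i=\delta_i-\lambda_i$. Both are at least $-\epsilon$ because $d_i'\ge s_i$. The next two subsections prove that both are at most $\epsilon$.

### A.3 THE GENERAL UPPER BOUND

Fix an index. Among the walks attaining its maximum in (3), choose one with the fewest arcs. It repeats no vertex, since lengths are nonnegative. Each initial segment is optimal for its own endpoint. Thus $d'=s$ at the first vertex, and (4) is an equality on every arc of the walk.

We use the positions $0,\dots,p$ along this path as subscripts. Lemma 1 yields two rules.

- On a death arc, $d'$ is unchanged, while $d$ and $\zeta$ do not decrease. Hence $\delta$ and $b'$ do not increase.
- On a birth arc, $b'$ is unchanged, $b$ does not decrease, and $\zeta$ does not increase. Hence $\gamma$ and $d'$ do not increase.

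So both $b'$ and $d'$ are nonincreasing along the path. On a birth arc into position $a$,
$$\delta_a\le\delta_{a-1}-\lambda_{a-1}+\lambda_a.\tag{5}$$

If $s_0=\zeta_0$, then $b_0'=0$ and so $b_p'=0$. This gives $\gamma_p\le0$ and $\delta_p\le\lambda_p\le\epsilon$, as required. We may therefore assume that
$$\delta_0\in\{-\epsilon,\ \lambda_0-\epsilon\}\ \text{ for a finite start},\qquad \delta_0=0\ \text{ for an essential start}.\tag{6}$$
In particular, $\delta_0\le0$.

We repeatedly use the following observation. An alternating sum of at most $m$ terms $\lambda_a$, at weakly increasing positions, is at most $\|\lambda\|_{(m)}$. Terms at equal positions cancel in pairs, and distinct positions are distinct indices.

Call $a\ge1$ a *record* if $\delta_a>\delta_c$ for all $c<a$. Since $d_a'\le d_c'$, a record satisfies $d_a<d_c\le1$ for all $c<a$. The values $d_a$ at records are thus distinct filling times, so there are at most $n$ records.

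A record is entered by a birth arc. By (5), it raises the running maximum of $\delta$ by at most $-\lambda_{a-1}+\lambda_a$. Therefore
$$\delta_p\le\sum_{a\text{ record}}(-\lambda_{a-1}+\lambda_a),\qquad \gamma_p\le\sum_{a\text{ record}}(-\lambda_{a-1}+\lambda_a)-\lambda_p.$$
Both right sides are at most $\|\lambda\|_{(2n+1)}$. This proves the displacement bound in case (a).

### A.4 COMPLEXES WITHOUT BRANCHING

In cases (b) and (d), every row of $A^{(1)}$ has at most two nonzero entries. In case (c), every column does. Elimination preserves each property. A modified row or column loses its entry at the pivot position and gains at most one other entry.

**Lemma 3 (Shortcut).** *Let a birth arc $j\to i$ be followed by a death arc $i\to l$, with $j\ne l$. Assume either the column property, or the row property with $j$ finite. Then there is an arc $j\to l$ of length at most $\zeta_j-\zeta_i$.*

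*Proof.* We have $i<\min(j,l)$ and $l\le r$. Follow the entry $(\sigma_j,\tau_l)$ through the steps $h$ with $i\le h<\min(j,l)$. Call step $h$ *active* if $u_h(\sigma_j)w_h(\tau_l)\ne0$. Step $i$ is active, and inactive steps leave the entry unchanged.

We claim that the entry is nonzero after each active step. If it were zero afterwards, it would have been nonzero before. All four entries of $A^{(h)}$ in rows $\sigma_h,\sigma_j$ and columns $\tau_h,\tau_l$ would then be nonzero.

Under the column property, these two columns have no other nonzero entries. The step would erase column $\tau_l$, although it is a later pivot column. Under the row property, the step would likewise erase the later pivot row $\sigma_j$. This proves the claim.

The entry is therefore nonzero in $A^{(\min(j,l))}$. If $j<l$, it gives a death arc $j\to l$ of length zero. If $l<j$, it gives a birth arc $j\to l$ of length $\zeta_j-\zeta_l\le\zeta_j-\zeta_i$. □

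The chosen path has the fewest arcs among optimal walks. It therefore contains no pair of arcs to which Lemma 3 applies. Suppose that from position $c$ it follows death arcs up to position $a$, and only birth arcs afterwards. Either part may be empty. The rules of A.3 give
$$\gamma_p\le\delta_c-\lambda_a,\qquad \delta_p\le\delta_c-\lambda_a+\lambda_p.\tag{7}$$

*Finite start.* All vertices of the path are finite, so (7) holds with $c=0$. By (6), both displacements are at most $-\epsilon+\|\lambda\|_{(3)}$. This is at most $\epsilon$ in each of (b), (c) and (d). Case (d) has no essential indices and is complete.

*Essential start in (c).* The first arc, if any, is a birth arc, and Lemma 3 excludes any later death arc. Apply (7) with $c=a=0$ and $\delta_0=0$. Both displacements are at most $\|\lambda\|_{(2)}$.

*Essential start in (b).* If $p=0$, the displacements are $0$ and $-\lambda_0$. Otherwise (5) gives $\delta_1\le-\lambda_0+\lambda_1$. All vertices after the first are finite, so (7) holds with $c=1$. Both displacements are at most $\|\lambda\|_{(4)}$.

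Hence $|\gamma_i|,|\delta_i|\le\epsilon$ for every index in all four cases.

### A.5 COMPLETION OF THE PROOF OF THEOREM 1

Set $y(\sigma_i)=b_i'$ for all $i$, and $y(\tau_i)=d_i'$ for $i\le r$. For $\nu\in T$, and for each nonpivot $(k+1)$-cell $\tau$, set
$$y(\nu)=\min\big(\{x(\nu)\}\cup\{b_i':b_i\ge x(\nu)\}\big),$$
$$y(\tau)=\max\big(\{x(\tau)\}\cup\{d_i':i\le r,\ w_i(\tau)\ne0\}\big).$$
The first formula keeps $T$ a $y$-basis. The second, together with (4), ensures (1) and (2). These values are within $\epsilon$ of $x$, because $b_i'\ge b_i-\epsilon\ge x(\nu)-\epsilon$ in the first formula and $d_i'\le d_i+\epsilon\le x(\tau)+\epsilon$ in the second. Thus Lemma 2 applies.

Give each cell of dimension below $k$ the minimum of its $x$-value and the $y$-values of its $k$-dimensional cofaces. Give each cell of dimension above $k+1$ the maximum of its $x$-value and the $y$-values of its $(k+1)$-dimensional faces. These rules enforce the remaining face inequalities. Since $x$ is a filter, they also move no value by more than $\epsilon$.

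All values lie in $[0,1]$, so $y\in\mathcal B(x,\epsilon)$. By Lemma 2, its lifetimes are the $\zeta_i$. Hence $L(y)=z$, which gives the first inclusion. Elimination, shortest paths and the extension each take $O(|K|^3)$ operations.

For the second inclusion, take any $y\in\mathcal B(x,\epsilon)$ and $t\ge0$. By stability, bars of $x$ with lifetime above $t+2\epsilon$ are matched injectively to bars of $y$ with lifetime above $t$. Thus $L_j(x)\le L_j(y)+2\epsilon$, and symmetrically. Without $(k+1)$-cells, all bars are infinite before truncation. They are all matched and only their births move, which gives the bound $\epsilon$. □

## B ATTAINMENT AND HARDNESS

### B.1 TWO FORCED ENDPOINT INEQUALITIES

Take $k=1$. Choose $\eta>0$ no larger than any gap between distinct numbers among $0$, $1$ and the values of $x$. Also take it no larger than any gap between distinct nominal lifetimes.

Let $y\in\mathcal X$ have $\epsilon=\|y-x\|_\infty<\eta/4$, and write $Y_t=\{y\le t\}$. Stability gives each nominal bar $I$ a partner with endpoints $b'(I),d'(I)$ and length $\ell'(I)>2\epsilon$. All other bars of $y$ have length at most $2\epsilon$. Strict comparisons between nominal lengths persist for the partners.

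**Lemma 4.** *Let $B<D<1$ be values of $x$.*

*(i) Suppose $\{x\le B\}$ is obtained from $\{x<B\}$ by adding two circles, disjointly or wedged at one old vertex. Suppose each circle is nonzero in $H_1(\{x\le D\})$. If the nominal bar $I$ is born at $B$, and $J$ is the only nominal bar containing $[B,D]$, then $b'(J)\le b'(I)$.*

*(ii) Suppose the nominal bar $I$ dies at $D$, and $J=[B,D)$ is the only nominal bar containing $[B,D)$. Suppose some cycle in $\{x\le B\}$ bounds only in subcomplexes that contain all cells of value $D$. Then $d'(I)\le d'(J)$.*

*Proof.* (i) Put $t=b'(I)$, so $|t-B|\le\epsilon$. Then $\{x<B\}\subseteq Y_t\subseteq\{x\le B\}$, and $\{x<B\}$ is itself an earlier sublevel set of $y$. A class is born at $t$, so $Y_t$ contains one of the two circles entirely.

That circle is nonzero in the homology of $Y_{D+\epsilon}=\{x\le D\}$. Some bar of $y$ therefore contains $[t,D+\epsilon]$. It is longer than $2\epsilon$, and its nominal partner contains $[B,D]$. The partner is $J$, so $b'(J)\le t$.

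(ii) Put $t=d'(J)$, so $|t-D|\le\epsilon$. A bar of $y$ containing $[B+\epsilon,t]$ would be longer than $2\epsilon$, and its nominal partner would contain $[B,D)$. It would thus be the partner of $J$, which does not contain $t$. So no such bar exists.

The given cycle lies in $Y_{B+\epsilon}$ and hence bounds in $Y_t$. It follows that $Y_t=\{x\le D\}=Y_{D+\epsilon}$. No bar dies in $(t,D+\epsilon]$, so $d'(I)\le t$. □

### B.2 CASES (a) AND (b)

Choose times $1>D_1>B_1>D_2>B_2>\dots>0$. Start with one vertex at time zero. Attach loops $f_i,g_i$ at time $B_i$. At time $D_i$, attach a disc $F_i$ along $f_ig_i^{-1}$ and a disc $G_i$ along $f_ig_i^{-1}f_{i+1}$. Keep only the vertex and the first $m$ groups of the list
$$(f_1),\quad(g_1,F_1),\quad(f_2,G_1),\quad(g_2,F_2),\quad(f_3,G_2),\ \dots$$

Subdivide to obtain a simplicial complex. Each simplex takes the value of the open cell containing its interior, so the sublevel spaces do not change. There are $\lfloor m/2\rfloor$ filling times. Each loop occurs at most three times in the attaching words, so each edge lies in at most three triangles. For $m=4$, each edge lies in at most two.

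In cellular chains, $\partial F_i=f_i-g_i$ and $\partial(G_i-F_i)=f_{i+1}$. The $m$ nominal bars are therefore the first $m$ of
$$I_1=[B_1,1),\qquad I_{2i}=[B_i,D_i),\qquad I_{2i+1}=[B_{i+1},D_i).$$
Choose the times so that their lengths are distinct.

Both $f_i$ and $g_i$ are nonzero in $H_1(\{x\le D_i\})$, since their coefficients sum to zero in every boundary there. Lemma 4(i) gives $b'(I_{2i-1})\le b'(I_{2i})$.

The disc boundaries are independent, so there are no nonzero two-cycles. The only chain bounded by $f_{i+1}$ is thus the subdivision of $G_i-F_i$. Lemma 4(ii) gives $d'(I_{2i})\le d'(I_{2i+1})$.

Now telescope:
$$\sum_{j=1}^m(-1)^j\ell'(I_j)=-1+\big(b'(I_1)-b'(I_2)\big)+\big(d'(I_2)-d'(I_3)\big)+\dots+e'.$$
Here $e'=b'(I_m)$ for odd $m$, and $e'=d'(I_m)$ for even $m$. Every bracket is nonpositive and vanishes when $y=x$. The alternating sum thus exceeds its nominal value by at most $\epsilon$.

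Let $\sum a_j<\eta/4$, and let $z$ change the length of $I_j$ by $(-1)^ja_j$. The order of lengths is unchanged. Any preimage within distance less than $\eta/4$ must give these lengths to the respective partners, and so has $\epsilon\ge\sum a_j$. Theorem 1 supplies the reverse inequality for $\Delta_x(z)$. Taking $m=2n+1$ proves case (a), and taking $m=4$ proves case (b).

### B.3 CASES (c) AND (d)

For (c), take one edge $e$ at time $1/2$, with both vertices $v,v'$ at time $1/4$. Every filter satisfies
$$L(y)=\big(1-\min(y(v),y(v')),\ \ y(e)-\max(y(v),y(v'))\big).$$
Hence $L_2(y)-L_1(y)\le y(e)-1$, with equality at $x$. The target $(3/4-a_1,\,1/4+a_2)$ requires $y(e)\ge1/2+a_1+a_2$, which matches Theorem 1(c).

For (d), use the disc of Section 4 with $\eta=.1$. Write $I=[.1,.3)$, $I^*=[.5,.9)$ and $J=[.1,.9)$. Lemma 4(i), applied to the outer and middle circles with $D=.3$, gives $b'(J)\le b'(I)$. The outer circle bounds only in the whole disc, so Lemma 4(ii) gives $d'(I^*)\le d'(J)$. For $\epsilon<.025$, these imply
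$$\ell'(I)+\ell'(I^*)-\ell'(J)\ \le\ d'(I)-b'(I^*)\ \le\ -.2+2\epsilon.\tag{8}$$

For small $a_j$, the target $(.8-a_1,\,.4+a_2,\,.2+a_3,\,0,\dots)$ therefore costs at least $\frac12(a_1+a_2+a_3)$. This equals $N(z-L(x))$ under the stated condition on the $a_j$. Theorem 2(i) follows. □

### B.4 AFFINE QUERIES

Each example bounds a signed sum of $m$ lifetime coordinates. For small $\epsilon$, the sum increases by at most $\epsilon$ in cases (a)–(c), and by at most $2\epsilon$ in case (d).

Let $q$ test whether this sum exceeds its nominal value by at least $ma$, for a small $a>0$. Then $\rho_q(x)=a$. The input radius is at least $ma$ in cases (a)–(c), and at least $3a/2$ in case (d). Each of these equals $\kappa a$, which completes Corollary 1.

### B.5 PROOF OF THEOREM 2(ii)

Take an instance of numerical three-dimensional matching. We may assume that every entry is at most $S$. Replace each entry $v$ by
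$$\hat v=\frac{S+v}{200S}\in(0,.01].$$
A triple has original sum $S$ exactly when its new sum is $.02$. The new total is $.02M$.

Let $K$ consist of $M$ disjoint copies of the filtered disc of Section 4. The target contains $.8-\hat v$ for each $v$ in the first list, $.4+\hat v$ for the second list, and $.2+\hat v$ for the third. Sort these values and pad with zeros. The construction has polynomial size.

If a matching exists, give one triple to each disc. Theorem 1(d) realizes it at distance at most $.01$.

Conversely, suppose $\Delta_x(z)\le.01$. The infimum is attained because $\mathcal X$ is compact and $L$ is continuous. In a minimizing filter, each disc has exactly three bars longer than $.02$. Their lengths are within $.02$ of $.8$, $.4$ and $.2$. Each disc therefore uses one entry from each list. By (8), each resulting triple has new sum at most $.02$. The total is $.02M$, so all these sums equal $.02$ and the triples form a matching. □

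## C SIMULTANEOUS LIFTING IN ALL DEGREES

Run the elimination of A.1 in degrees $0,1,2,\dots$. In degree zero, $T$ is empty. In each later degree, take $T$ to be the pivot columns of the previous degree, which form an $x$-basis by Lemma 2. Each cell then belongs to at most one pivot pair. We use Lemma 2 and the first assertion of Lemma 1, neither of which needs the range $[0,1]$.

In each degree, assign the target lengths so that $\zeta_1\le\dots\le\zeta_r$. Consider the system consisting of (1), (2) and
$$y(\tau_i)=y(\sigma_i)+\zeta_i\qquad(i\le r)$$
in all degrees. By Lemma 2 and induction on the degree, every solution is a filter with $\Lambda(y)=z$.

The system is feasible. Choose $H\ge0$ at least as large as every target length. Give a $k$-cell the value $(k+1)H-\zeta_i$ if it is a pivot row $\sigma_i$, and the value $kH$ otherwise. The equalities hold. Condition (2) holds because pivot columns receive the smallest value in their dimension. For (1), every other row in the support of $u_i$ is unused or is a later pivot row, so its value is no larger.

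Write each constraint as $y(\alpha')\ge y(\alpha)+g$, and represent it by an arc $\alpha\to\alpha'$ of gain $g$. Conditions (1) and (2) have gain zero. Each equality gives two opposite arcs with gains $\pm\zeta_i$. Feasibility excludes cycles of positive gain.

Put $\epsilon=\frac12\|z-\Lambda(x)\|_1$, and define
$$y(\alpha')=\max\{x(\alpha)-\epsilon+\operatorname{gain}(\Gamma):\ \Gamma\text{ is a directed walk from some }\alpha\text{ to }\alpha'\}.$$
The maximum is attained on a simple path. The function $y$ solves the system, and walks without arcs give $y\ge x-\epsilon$.

The filter $x$ solves the same system with $\ell_i$ in place of $\zeta_i$. A simple path crosses each pivot pair at most once, so
$$\operatorname{gain}(\Gamma)\le x(\alpha')-x(\alpha)+\sum|\zeta_i-\ell_i|=x(\alpha')-x(\alpha)+2\epsilon,$$
where the sum runs over the pairs of all degrees. Hence $y\le x+\epsilon$.

The lower bound in Theorem 3 follows from the stability argument of A.5, applied to the finite bars in each degree. □
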